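\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{url,amsmath,amsfonts,amssymb}

\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{bound}{Bound}

\newcommand{\p}{{\rm P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{A note on outer bounds for the broadcast channel: beyond auxiliary receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a new computable single-letter outer bound for the two-receiver discrete memoryless broadcast channel with common and private messages. It is always contained in the $UVW$ outer bound. On a family of channels with large alphabets it gives the capacity region up to a factor that tends to one as the order of the bound and the channel parameters grow. On the same family, the sum-rates of the $UVW$ bound and of the Gohari--Nair bound with two auxiliary receivers exceed the sum capacity by a factor tending to $4/3$. This gap persists with any number of memoryless auxiliary receivers under the usual past--future identification of the auxiliary variables.
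\end{abstract}

\section{Introduction}

Nair \cite{nai11} proved that the New-Jersey outer bound \cite{lks08} equals the following computable region, which for $R_0=0$ reduces to the $UV$ bound \cite{nae07}. Our aim is a computable outer bound that can be smaller than this region, and than its later refinements, by a constant factor. Channel alphabets are finite, the error criterion is the average probability of error, and rates are in bits.

\begin{bound}\label{bd:uvw}
[The $UVW$ bound: \cite{nai11}] Every achievable triple $(R_0,R_1,R_2)$ satisfies, with $c=\min\{I(W;Y),I(W;Z)\}$,
{\small\begin{align*}
R_0&\le c\\
R_0+R_1&\le c+I(U;Y|W)\\
R_0+R_2&\le c+I(V;Z|W)\\
R_0+R_1+R_2&\le c+\min\{I(U;Y|W)+I(X;Z|U,W),\ I(V;Z|W)+I(X;Y|V,W)\}
\end{align*}}
for some $(U,V,W)\to X\to(Y,Z)$ with $|\mathcal W|\le|\cX|+5$ and $|\mathcal U|,|\mathcal V|\le|\cX|+1$.
\end{bound}

Geng, Gohari, Nair and Yu \cite{ggny14} showed that Bound \ref{bd:uvw} is not tight. Gohari and Nair \cite{gon22} then improved it for general channels by introducing auxiliary receivers.

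\begin{bound}\label{bd:aux}
[Auxiliary receiver bound: \cite[Theorem 8]{gon22}, restated in \cite[Theorem 3]{gln26}] For every channel $p(g,k|x,y,z)$, every achievable triple satisfies
{\small\begin{align*}
R_0&\le\min\{I(W^\dagger;G)+I(W;Y|G),\ I(W^\dagger;Z|K)+I(W;K)\}\\
R_0+R_1&\le I(U^\dagger,W^\dagger;G)+I(U,W;Y|G)\\
R_0+R_1&\le c_2+I(U^\dagger;G|W^\dagger,K)+I(U;Y|W,G)\\
R_0+R_2&\le I(V,W;K)+I(V^\dagger,W^\dagger;Z|K)\\
R_0+R_2&\le c_1+I(V;K|W,G)+I(V^\dagger;Z|W^\dagger,K)\\
R_0+R_1+R_2&\le\min\{c_1,c_2\}+\min\{\alpha_U+\alpha_U^\dagger,\ \alpha_U+\alpha_V^\dagger,\ \alpha_V+\alpha_V^\dagger\}
\end{align*}}
for some $p(x)p(u,v,w|x)p(u^\dagger,v^\dagger,w^\dagger|x)$, where
{\small\begin{align*}
c_1&=I(W^\dagger,K;G)+I(W;Y|G), & c_2&=I(W^\dagger;Z|K)+I(W,G;K),\\
\alpha_U&=I(U;Y|W,G)+I(X;K|U,W,G), & \alpha_U^\dagger&=I(U^\dagger;G|W^\dagger,K)+I(X;Z|U^\dagger,W^\dagger,K),\\
\alpha_V&=I(V;K|W,G)+I(X;Y|V,W,G), & \alpha_V^\dagger&=I(V^\dagger;Z|W^\dagger,K)+I(X;G|V^\dagger,W^\dagger,K).
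\end{align*}}
\end{bound}

\begin{remark}
Two other lines of work are relevant.
\begin{itemize}
\item Auxiliary receivers also give the $J$-bound \cite[Theorem 7]{gon22} and the more recent bound of Gohari, Liu and Nair \cite{glngk}. Section \ref{se:many} treats the method in general.
\item Marton's inner bound is now known not to be tight \cite{hll26}. Salek and Smith \cite{sas26} describe the capacity region by a single-letter formula with unbounded auxiliary alphabets. Restricting those alphabets gives inner bounds, so the formula does not supply a computable converse.
\end{itemize}
\end{remark}
\medskip

The new region depends on an integer $k\ge1$, which we call its order.

\medskip
\begin{bound}\label{bd:rep}
[The replica bound] The set of non-negative triples $(R_0,R_1,R_2)$ for which there is a $p(x)$ with the following three properties. A negative right-hand side in a rate constraint is read as zero.
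\begin{itemize}
\item[(i)] The constraints of Bound \ref{bd:uvw} hold for some $p(u,v,w|x)$.
\item[(ii)] There is a joint law of $(X,Y,Z,S_0,S_1)$, with $S_0,S_1\in\cX$, in which $(X,Y)$ and $(S_0,Y)$ both have law $p(x)p(y|x)$, and $(X,Z)$ and $(S_1,Z)$ both have law $p(x)p(z|x)$, such that
\begin{align*}
R_0+R_1&\le I_1:=I(X;Y)-I(X;Y|S_0),\\
R_0+R_2&\le I_2:=I(X;Z)-I(X;Z|S_1).
\end{align*}
\item[(iii)] For every map $\chi:\cX^2\to\{0,1\}$, with $E=\chi(S_0,S_1)$, this law extends to variables $S_2,\dots,S_{2k}\in\cX$ such that $(E,S_t,S_{t'})$ has the law of $(E,S_0,S_1)$ whenever $t$ is even and $|t-t'|=1$, and
\begin{equation}\label{eq:sum}
R_0+R_1+R_2\le I_1+I_2+2H(E)-\frac1{k+1}\sum_{j=1}^kL_j(T)
\end{equation}
for both $T=Y$ and $T=Z$. Here
\[
L_j(T)=\max_F\big\{I(F,S_{2j},E;T)-H(F|S_0,S_{2j},E)-H(F|S_1,S_{2j},E)\big\},
\]
and $F$ ranges over the functions of $(S_0,S_1,S_{2j})$.
\end{itemize}
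\end{bound}
\medskip

Our main results are the next two claims.

\begin{claim}\label{cl:outer}
For every channel and every $k\ge1$, Bound \ref{bd:rep} contains the capacity region and is contained in Bound \ref{bd:uvw}. If the transition probabilities are rational, it can be computed to any prescribed Hausdorff distance.
\end{claim}

\begin{claim}\label{cl:gap}
For all positive integers $k,\ell,m$ there is a channel with the following properties.
\begin{itemize}
\item[(a)] Every triple in Bound \ref{bd:rep} of order $k$ satisfies
\[
R_0+R_1\le\ell,\qquad R_0+R_2\le\ell,\qquad R_0+R_1+R_2\le\Big(\frac32+\frac1{2k+2}\Big)\ell+5 .
\]
\item[(b)] Every non-negative triple satisfying the following is achievable:
\[
R_0+R_1\le\ell-1,\qquad R_0+R_2\le\ell-1,\qquad R_0+R_1+R_2\le\tfrac32(\ell-1).
\]
\item[(c)] Let $R^*=\frac m{m+5}(\ell-1)$. The triple $(0,R^*,R^*)$ lies in Bound \ref{bd:uvw}, and in Bound \ref{bd:aux} for every choice of $G,K$. It also satisfies relations (A1)--(A4) of Section \ref{se:many}, for all auxiliary receivers simultaneously.
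\end{itemize}
\end{claim}

As $k,\ell,m\to\infty$, Bound \ref{bd:rep} therefore gives the whole capacity region of these channels within a factor $1+o(1)$. The sum capacity is $(\frac32+o(1))\ell$, whereas Bounds \ref{bd:uvw} and \ref{bd:aux} give $(2-o(1))\ell$. The gap occurs with private messages alone, and the order $k=1$ already gains a factor of at least $\frac87-o(1)$.

\begin{remark}
We record the sources of the ideas and the scope of the comparison.
\begin{itemize}
\item The variables $S_0,S_1$ come from messages that the receivers sample from their posteriors. Such sampling is used for achievability in \cite{yag13}. The variables $S_2,S_3,\dots$ come from repeated conditionally independent copying, the device behind the non-Shannon inequalities of Zhang and Yeung \cite{zhy98} and Mat\'u\v s \cite{mat07}.
\item We do not claim that Bound \ref{bd:rep} lies inside Bound \ref{bd:aux} for every channel. Their intersection is an outer bound, and by Claim \ref{cl:gap} it is strictly better than Bound \ref{bd:aux}.
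\end{itemize}
\end{remark}

Section \ref{se:rep} proves Claim \ref{cl:outer} and Section \ref{se:gap} proves Claim \ref{cl:gap}.

\section{The replica outer bound}\label{se:rep}

The inclusion in Bound \ref{bd:uvw} is property (i), so what needs proof is the converse and the computability. The sum-rate of a code is essentially the information in the two sampled messages minus their mutual information. We first give a lower bound on such a mutual information.

\subsection{An inequality for a chain of copies}

The following inequality is of the same kind as those in \cite{mat07}.

\begin{claim}\label{cl:copy}
Let $P_0,P_1,\Omega,\Theta$ be finite random variables. One can adjoin $P_2,\dots,P_{2k}$ so that $(\Omega,P_t,P_{t'})$ has the law of $(\Omega,P_0,P_1)$ whenever $t$ is even and $|t-t'|=1$, and so that
\begin{multline*}
\sum_{j=1}^k\big[I(F_j,P_{2j},\Omega;T)-H(F_j|P_0,P_{2j},\Omega)-H(F_j|P_1,P_{2j},\Omega)\big]\\
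\le(k+1)\big[I(P_0;P_1)+2H(\Omega)\big]
\end{multline*}
for every function $T$ of $\Theta$ and all finite random variables $F_1,\dots,F_k$.
\end{claim}

\begin{IEEEproof}
For $t=1,\dots,2k-1$, draw $P_{t+1}$ from $(P_t,\Omega)$ with fresh randomness. For odd $t$ use the conditional law of $P_0$ given $(P_1,\Omega)$, and for even $t$ use that of $P_1$ given $(P_0,\Omega)$. This gives the stated marginals. Given $\Omega$, we have the Markov chain $(T,P_0)\to P_1\to\dots\to P_{2k}$. Hence $d_t=I(P_0;P_t|\Omega)$ is non-increasing in $t$.

Given $\Omega$, the probability of a path $(P_0,\dots,P_{2j})$ is the product of the probabilities of its consecutive pairs, divided by the product of the probabilities of its interior points. Reversing the path leaves this expression unchanged. Using this symmetry and the Markov chain,
\[
I(P_{2j};T|\Omega)\le I(P_{2j};P_1|\Omega)=d_{2j-1},\qquad I(P_0;P_1|P_{2j},\Omega)=d_1-d_{2j}.
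\]

Any three variables satisfy $H(F)\le I(P_0;P_1)+H(F|P_0)+H(F|P_1)$. Apply this, conditioned on $(P_{2j},\Omega)$, to the last term of
\[
I(F_j,P_{2j},\Omega;T)\le H(\Omega)+I(P_{2j};T|\Omega)+H(F_j|P_{2j},\Omega).
\]
It follows that the $j$th summand is at most $H(\Omega)+d_1+(d_{2j-1}-d_{2j})$. By monotonicity the differences add up to at most $d_1$. Finally, $d_1\le I(P_0;P_1)+H(\Omega)$.
\end{IEEEproof}

\subsection{Proof of the converse}

The capacity region depends only on the marginal channels, so assume $p(y,z|x)=p(y|x)p(z|x)$. Take a sequence of codes with vanishing error probability. Write $M=(M_0,M_1,M_2)$ and let $x_i(M)$ be the $i$th transmitted symbol.

With independent randomness, draw $P_0$ from the posterior law of $M$ given $Y^n$, and $P_1$ from its posterior law given $Z^n$. Then
\[
P_0\to Y^n\to M\to Z^n\to P_1
\]
is a Markov chain, $(P_0,Y^n)$ has the law of $(M,Y^n)$, and $(P_1,Z^n)$ has the law of $(M,Z^n)$.

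With probability tending to one, the output of the first decoder thus equals both $(M_0,M_1)$ and the corresponding two components of $P_0$. The same holds for the second decoder, $(M_0,M_2)$ and $P_1$. By Fano's inequality,
\begin{align}
n(R_0+R_1)&\le I(M;P_0)+o(n),\qquad n(R_0+R_2)\le I(M;P_1)+o(n),\label{eq:fano1}\\
n(R_0+R_1+R_2)&\le I(M;P_0,P_1)+o(n)\nonumber\\
&=I(M;P_0)+I(M;P_1)-I(P_0;P_1)+o(n).\label{eq:fano2}
\end{align}

Let $Q$ be uniform on $[1:n]$ and independent of all other variables. Set $X=x_Q(M)$, $Y=Y_Q$, $Z=Z_Q$ and $S_t=x_Q(P_t)$. These have the marginals required in (ii). Put $\tau_Y=H(Y)-\frac1nH(Y^n)\ge0$, and define $\tau_Z$ likewise. Since $H(Y^n|P_0)=H(Y^n|M)=nH(Y|X)=nH(Y|S_0)$, we obtain
\begin{align}
I(M;P_0)&=I(M;Y^n)-H(Y^n|P_0)+H(Y^n|M,P_0)\nonumber\\
&\le n\big[I(X;Y)-\tau_Y-H(Y|S_0)+H(Y|X,S_0)\big]=n(I_1-\tau_Y).\label{eq:I1}
\end{align}
In the same way $I(M;P_1)\le n(I_2-\tau_Z)$. With \eqref{eq:fano1}, this gives (ii) up to $o(1)$.

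Now fix $\chi$. Apply Claim \ref{cl:copy} with $\Theta=(M,Y^n,Z^n)$ and $\Omega=(\chi(x_i(P_0),x_i(P_1)))_{i=1}^n$. Then $E=\Omega_Q$, and the variables $S_t=x_Q(P_t)$ have the marginals required in (iii). Let $F$ attain $L_j(Y)$. Let $F_j$ be the sequence obtained by applying this function to $(x_i(P_0),x_i(P_1),x_i(P_{2j}))$ for $i=1,\dots,n$. Subadditivity of entropy and removal of conditioning give $H(\Omega)\le nH(E)$ and
\begin{align*}
H(F_j|P_t,P_{2j},\Omega)&\le nH(F|S_t,S_{2j},E),\qquad t=0,1,\\
I(F_j,P_{2j},\Omega;Y^n)&\ge H(Y^n)-nH(Y|F,S_{2j},E)=n\big[I(F,S_{2j},E;Y)-\tau_Y\big].
\end{align*}
Claim \ref{cl:copy} with $T=Y^n$ therefore yields
\[
\frac1nI(P_0;P_1)\ge\frac1{k+1}\sum_{j=1}^kL_j(Y)-\tau_Y-2H(E).
\]
Substitute this, \eqref{eq:I1} and $I(M;P_1)\le nI_2$ into \eqref{eq:fano2}. The term $\tau_Y$ cancels, and we get \eqref{eq:sum} for $T=Y$ up to $o(1)$. The same chain of copies, with $T=Z^n$, gives \eqref{eq:sum} for $T=Z$.

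Property (i) holds up to $o(1)$, for the same $X$, by the usual proof of Bound \ref{bd:uvw} with $U=M_1$, $V=M_2$ and $W=(Q,M_0,Y^{Q-1},Z_{Q+1}^n)$. The cardinality reduction of \cite{nai11} preserves $p(x)$. All the single-letter laws now have fixed finite alphabets, and there are finitely many maps $\chi$. Passing to a subsequence along which all these laws converge removes the $o(1)$ terms. By the same compactness Bound \ref{bd:rep} is closed, so it contains the capacity region.

\subsection{Computability of the bound}

A choice of variables in Bound \ref{bd:rep} consists of one law $p(u,v,w,x)$ and, for each $\chi$, one law $p(x,y,z,s_0,\dots,s_{2k})$. All the conditions on their marginals are linear. So the choices form a rational polytope, which is non-empty since we may take every $S_t=X$. The maximum defining $L_j$ is over the finitely many partitions of $\cX^3$. Hence each right-hand side is a computable function on this polytope, with an explicit modulus of continuity.

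Each choice defines a bounded polyhedron of rates whose constraints have coefficients in $\{0,1\}$ and non-negative right-hand sides. If these change by at most $\delta$, then replacing each $R_i$ by $\max\{R_i-\delta,0\}$ maps either polyhedron into the other. The union of the polyhedra over a sufficiently fine finite net of the polytope thus approximates the region to any prescribed accuracy. This completes the proof of Claim \ref{cl:outer}.

\section{The gap between Bound \ref{bd:rep} and the earlier bounds}\label{se:gap}

\subsection{Hashing channels}

Let $\cG$ be a bipartite graph. The input alphabet is its edge set. Write $a(x),b(x)$ for the left and right ends of an edge $x$, and put $A=a(X)$, $B=b(X)$. At each use the channel draws two independent uniformly random maps $h,h'$ from the vertex set to $\{0,1\}^\ell$, and outputs
\[
Y=(h,h(A)),\qquad Z=(h',h'(B)).
\]
We call this the hashing channel of $\cG$. We take $\cG$ without short cycles. Graphs without $4$-cycles are a familiar source of pairs whose mutual information cannot be extracted; see \cite{cmrsv02}.

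We need three facts about $Y$, which also hold for $Z$ with $B$ in place of $A$. First, $H(Y|X)=H(h)$, so $I(X;Y)\le\ell$.

Second, let $\Sigma$ be any variable, possibly correlated with $h$, and let $F$ be a function of $\Sigma$. We have $H(Y|\Sigma)\le H(h)+H(h(A)|h,\Sigma)$, so Fano's inequality gives
\begin{equation}\label{eq:guess}
I(\Sigma;Y)\ge I(X;Y)-1-\ell\,\p(F\ne A).
\end{equation}

Third, suppose that $\Sigma\to X\to Y$ and that, given any value of $\Sigma$, the vertex $A$ is uniform on a set of size at least $2^\ell$. Two independent samples from this set have the same image under $h$ with probability at most $2^{1-\ell}$. Entropy is at least minus the logarithm of the collision probability, so by Jensen's inequality
\begin{equation}\label{eq:hash}
I(X;Y|\Sigma)=I(A;Y|\Sigma)=H(h(A)|h,\Sigma)\ge\ell-1 .
\end{equation}

\begin{claim}\label{cl:ab}
Suppose $\cG$ is regular of degree at least $2^\ell$ and has no cycle of length at most $4k$. Then its hashing channel has properties (a) and (b) of Claim \ref{cl:gap}.
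\end{claim}

\begin{IEEEproof}
(a) The first two inequalities follow from $I_1,I_2\le\ell$. Put
\[
\sigma=I(X;Y)+I(X;Z)\le2\ell,\qquad\beta=\p(a(S_0)\ne A)+\p(b(S_1)\ne B).
\]
Both $(X,Y)$ and $(S_0,Y)$ follow the channel law, so $h(A)=h(a(S_0))$ almost surely. When $a(S_0)\ne A$, this confines $h$ to a fraction $2^{-\ell}$ of all maps. Thus $H(Y|X,S_0)\le H(h)-\ell\,\p(a(S_0)\ne A)$, while $H(Y|S_0)=H(h)$. Together with the same estimate for $Z$, this gives
\begin{equation}\label{eq:I12}
I_1+I_2\le\sigma-\ell\beta .
\end{equation}

Let $\chi(s,s')=1$ exactly when $a(s)$ is adjacent to $b(s')$. Put $v_t=a(S_t)$ for even $t$ and $v_t=b(S_t)$ for odd $t$. By the marginal conditions in (iii), $v_0,\dots,v_{2k}$ is almost surely a walk in $\cG$ on the event $E=1$.

Fix $j$. When $E=1$, the distances of $v_0$ and $v_1$ from $v_{2j}$ are at most $2k$. They differ by exactly one, because $\cG$ is bipartite. Let $F$ be the nearer of the two vertices. When $E=0$, let $F$ be a fixed symbol.

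The farther vertex has only one neighbour that is nearer to $v_{2j}$, since two distinct shortest paths would create a cycle of length at most $4k$. So $F$ is determined by $v_{2j}$, either one of $v_0,v_1$, and one bit saying which of the two is nearer. Hence $H(F|S_t,S_{2j},E)\le1$ for $t=0,1$.

With probability at least $1-\beta$ we have $(v_0,v_1)=(A,B)$, and then $E=1$ and $F\in\{A,B\}$. So $\p(F\ne A)+\p(F\ne B)\le1+\beta$, and \eqref{eq:guess} gives
\[
L_j(Y)+L_j(Z)\ge\sigma-\ell(1+\beta)-6 .
\]
Let $\mu=k/(2k+2)<\frac12$. By \eqref{eq:I12}, the average of the two right-hand sides of \eqref{eq:sum} is at most
\[
(1-\mu)(\sigma-\ell\beta)+\mu\ell+2+6\mu\le(2-\mu)\ell+5,
\]
which is the stated bound.

(b) Marton's inner bound \cite{mar79}, in the form given in \cite[Theorem 1]{gln26}, achieves all non-negative triples with
\begin{gather*}
R_0\le c,\qquad R_0+R_1\le I(U,W;Y),\qquad R_0+R_2\le I(V,W;Z),\\
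R_0+R_1+R_2\le c+I(U;Y|W)+I(V;Z|W)-I(U;V|W),
\end{gather*}
where $c=\min\{I(W;Y),I(W;Z)\}$. Let $X$ be uniform. By \eqref{eq:hash}, the choice $W=X$ with $U,V$ constant achieves $(\ell-1,0,0)$.

Next toss an independent fair coin and include it in $W$. On heads take $(W,U,V)=(A,\emptyset,X)$, and on tails take $(W,U,V)=(B,X,\emptyset)$. Then $I(U;V|W)=0$. By \eqref{eq:hash}, each of $c$, $I(U;Y|W)$ and $I(V;Z|W)$ is at least $(\ell-1)/2$. This achieves $(\ell-1)(\frac12,\frac12,\frac12)$.

Treating the common message as a private one gives $(\ell-1)(0,1,\frac12)$ and $(\ell-1)(0,\frac12,1)$. Every vertex of the polytope in (b) is dominated by one of these four points, so time sharing finishes the proof.
\end{IEEEproof}

\subsection{The choice of the graph}

From now on a \emph{receiver} $T$ is the output of an arbitrary channel with input $X$ and finite output alphabet. To prove (c) we look for $(Q,U,V)$ such that
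\begin{equation}\label{eq:star}
I(U;T|Q)+I(V;T|Q)\le I(X;T|Q)\quad\mbox{for every receiver }T .
\end{equation}
This is a conditional hypercontractivity inequality in the information form of \cite{nai14}. It holds if $U$ and $V$ are independent given $Q$. We shall make it hold although $(U,V)=(A,B)$ with high probability. For this we build a graph with many nested scales, and show that no receiver can detect the dependence of $A$ and $B$ at most of them.

The \emph{correlation} of a bipartite graph is the largest correlation coefficient between a real function of $A$ and a real function of $B$, when $X$ is a uniform edge. The next claim adapts the usual arguments for the expansion \cite{alr94} and girth \cite{ghssv09} of random Cayley graphs.

\begin{claim}\label{cl:graph}
Let $g\ge4$, and let $\cH$ be a bipartite graph with at least one edge and no cycle of length at most $g$. For any $\lambda>0$ and $d$, there is a regular bipartite graph $\cH'$ of degree at least $d$, with correlation at most $\lambda$ and no cycle of length at most $g$, whose edges are partitioned into copies of $\cH$ that preserve the two sides.
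\end{claim}

\begin{IEEEproof}
Let $\nu$ be large, and let $\Gamma$ be the product of $t$ copies of the symmetric group on $2g+1$ points, with $t$ chosen below. Draw independent uniform elements $s_{c,v}\in\Gamma$, for $c\in[1:\nu]$ and vertices $v$ of $\cH$. Each side of $\cH'$ is a copy of $\Gamma$. For every $c$ and every $\gamma\in\Gamma$, insert a copy of $\cH$ by placing $v$ at $\gamma s_{c,v}$ on its own side. The resulting multigraph is regular, with degree $\nu$ times the number of edges of $\cH$.

\emph{Short words.} A non-empty reduced word of length $q\le2g$ is different from the identity for some assignment of permutations of $\{0,\dots,2g\}$ to its letters. Indeed, require its successive letters to move $0$ to $1$, $1$ to $2$, and so on up to $q$. These requirements are consistent because the word is reduced. So such a word in the $s_{c,v}$ equals the identity of $\Gamma$ with probability at most $(1-((2g+1)!)^{-2g})^t$. There are $O(\nu^{2g})$ such words. For a suitable $t=O(\log\nu)$, none of them equals the identity, with probability tending to one as $\nu\to\infty$. Assume this event. In particular each copy of $\cH$ is embedded injectively.

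\emph{Cycles.} Suppose $\cH'$ has a cycle of length at most $g$, counting two parallel edges as a cycle. Traverse it, and cut the traversal into maximal stretches that lie in one copy of $\cH$. A stretch in the copy $(c,\gamma)$ joins two vertices $u,v$ of $\cH$, which are distinct because $\cH$ has no short cycle. It multiplies the current position on the right by $s_{c,u}^{-1}s_{c,v}$.

If the next stretch starts at $u'$ in the copy $(c',\gamma')$, then $\gamma s_{c,v}=\gamma's_{c',u'}$. The two copies differ, so $(c,v)\ne(c',u')$. The product over all stretches is therefore a non-empty reduced word of length at most $2g$ that equals the identity, a contradiction.

\emph{Correlation.} For a uniform edge, $B=As_{c,u}^{-1}s_{c,v}$, where $A$, $c$ and the edge $uv$ of $\cH$ are independent and uniform. Let $\rho$ be the right regular representation of $\Gamma$ on real functions of mean zero. The correlation is the norm of the average of $\rho(s_{c,u}^{-1}s_{c,v})$ over $c$ and $uv$.

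For fixed $uv$, these are $\nu$ independent orthogonal matrices of mean zero and dimension less than $|\Gamma|$. The matrix Hoeffding inequality \cite[Theorem 1.3]{tro12}, applied to the symmetric dilations, says that the average of such matrices has norm exceeding $\lambda$ with probability at most $2|\Gamma|\exp(-\nu\lambda^2/8)$. Since $|\Gamma|$ is polynomial in $\nu$, this tends to zero. A union bound over the edges of $\cH$ completes the proof.
\end{IEEEproof}

\begin{claim}\label{cl:scale}
Let $X$ be a uniform edge of a bipartite graph with correlation at most $\lambda$. Suppose the edges are partitioned into blocks of size $N$, and let $Q$ be the block containing $X$. Then every receiver $T$ satisfies
\[
I(A;T)+I(B;T)-I(X;T)\le16\lambda N^2I(X;T)+4I(Q;T).
\]
\end{claim}

\begin{IEEEproof}
We work in nats. Fix an output $t$ with $p(t)>0$ and let $r=p(t|X)/p(t)$, so that $\E r=1$. Subscripts denote conditional expectations, as in $r_A=\E[r|A]$. Put $\phi(z)=z\ln z-z+1\ge0$ and
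\[
\Delta(r)=\E\phi(r_A)+\E\phi(r_B)-\E\phi(r).
\]
Averaging $\E\phi(r_A)$ with weights $p(t)$ gives $I(A;T)$, and similarly for $B$, $X$ and $Q$. So it is enough to show that $\Delta(r)\le16\lambda N^2\E\phi(r)+4\E\phi(r_Q)$. Set
\[
\Lambda=8N^2,\qquad u=\min\{r,\Lambda\},\qquad w=r-u,\qquad\eta=\E[\phi(r)1_{\{r>\Lambda\}}].
\]

We first remove the large values of $r$. Let $\psi(z)=\phi(\Lambda+z)-\phi(\Lambda)$, which is convex and non-negative for $z\ge0$. We have $\phi(r)=\phi(u)+\psi(w)$. Since $u_A\le\Lambda$ and $\phi$ is convex, $\phi(r_A)\le\phi(u_A)+\psi(w_A)$, and the same holds for $B$. By Jensen's inequality for $\psi$,
\begin{equation}\label{eq:s1}
\Delta(r)\le\Delta(u)+\E\psi(w)\le\Delta(u)+\eta .
\end{equation}

Next, using $\ln z\le z-1$,
\[
\Delta(u)=\E\Big[u\ln\frac{u_Au_B}{u}\Big]-\E u+1\le\E[u_Au_B]-2\E u+1={\rm Cov}(u_A,u_B)+(1-\E u)^2 .
\]
The covariance is at most $\lambda\E(u-1)^2$. Since $\phi''\ge1/\Lambda$ on $(0,\Lambda]$, we have $(u-1)^2\le2\Lambda\phi(u)\le2\Lambda\phi(r)$. Also $(1-\E u)^2\le1-\E u=\E w\le\eta$, because $\phi(z)\ge z$ for $z\ge8$. Hence
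\begin{equation}\label{eq:s2}
\Delta(u)\le16\lambda N^2\E\phi(r)+\eta .
\end{equation}

Finally, $r\le Nr_Q$ everywhere. On a block where $r$ exceeds $\Lambda$ somewhere, we thus have $r_Q>8N>e^2N$, and
\[
\E[\phi(r)1_{\{r>\Lambda\}}|Q]\le r_Q\ln(Nr_Q)\le r_Q(2\ln r_Q-2)\le2\phi(r_Q).
\]
On the other blocks the left side is zero. So $\eta\le2\E\phi(r_Q)$, and the claim follows from \eqref{eq:s1} and \eqref{eq:s2}.
\end{IEEEproof}
\medskip

We can now define the channel of Claim \ref{cl:gap}. Let $\cG_0$ be a single edge. For $j=1,\dots,m$, obtain $\cG_j$ from $\cG_{j-1}$ by Claim \ref{cl:graph}, with
\[
g=4k,\qquad d=2^\ell,\qquad\lambda=\frac1{16mN_{j-1}^2},
\]
where $N_{j-1}$ is the number of edges of $\cG_{j-1}$. We take the hashing channel of $\cG_m$. It has properties (a) and (b) by Claim \ref{cl:ab}.

\begin{claim}\label{cl:star}
For this channel there is a law $p(q,u,v,x)$ that satisfies \eqref{eq:star} and has $I(U;Y|Q)\ge R^*$ and $I(V;Z|Q)\ge R^*$.
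\end{claim}

\begin{IEEEproof}
Let $X$ be uniform, and let $Q_j$ be the copy of $\cG_j$ containing $X$ in the nested partitions. Then $Q_0=X$, $Q_j$ is a function of $Q_{j-1}$, and $Q_m$ is constant. Apply Claim \ref{cl:scale} inside each copy of $\cG_j$ and sum over $j$:
\begin{align*}
\sum_{j=1}^m\big[I(A;T|Q_j)+I(B;T|Q_j)-I(X;T|Q_j)\big]
&\le\sum_{j=1}^m\Big[\frac1mI(X;T|Q_j)+4I(Q_{j-1};T|Q_j)\Big]\\
&\le5I(X;T).
\end{align*}
The last step uses $I(X;T|Q_j)\le I(X;T)$ and the chain rule.

Let $\xi$ be uniform on $[1:m+5]$ and independent of $X$. If $\xi\le m$, put $Q=(\xi,Q_\xi)$, $U=A$ and $V=B$. Otherwise put $Q=\xi$ and let $U,V$ be constant. Each of the five extra values of $\xi$ adds $-I(X;T)$ to the sum above, which proves \eqref{eq:star}. The two lower bounds follow from \eqref{eq:hash} with $\Sigma=Q_j$.
\end{IEEEproof}

\subsection{Evaluation of Bound \ref{bd:uvw} and Bound \ref{bd:aux}}

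Take $(Q,U,V,X)$ from Claim \ref{cl:star}. By \eqref{eq:star},
\begin{equation}\label{eq:cross}
I(X;Z|U,Q)\ge I(V;Z|Q)\ge R^*,\qquad I(X;Y|V,Q)\ge I(U;Y|Q)\ge R^* .
\end{equation}
So the choice $W=Q$ places $(0,R^*,R^*)$ in Bound \ref{bd:uvw}.

In Bound \ref{bd:aux}, give both triples of auxiliaries the conditional law of $(U,V,Q)$ given $X$. No term involves both triples, so we may drop the daggers. In the rest of this subsection, $I_Q$ denotes mutual information with $Q$ added to the conditioning. Note that $c_1,c_2\ge I_Q(G;K)$.

The constraint on $R_0$ is trivial. Since $I_Q(G;K)+I_Q(U;G|K)\ge I_Q(U;G)$, both bounds on $R_0+R_1$ are at least $I_Q(U;Y,G)\ge R^*$. The bounds on $R_0+R_2$ are symmetric. For the sum-rate, \eqref{eq:cross} gives
\begin{align*}
I_Q(G;K)+\alpha_U+\alpha_U^\dagger&=I_Q(U;Y,G)+I_Q(X,G;K|U)+I_Q(X;Z|U,K)\\
&\ge I_Q(U;Y)+I_Q(X;Z|U)\ge2R^*,
\end{align*}
and $\alpha_V+\alpha_V^\dagger$ is symmetric. For the remaining term put $T=(G,K)$. The chain rule gives
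\begin{align*}
I_Q(G;K)+\alpha_U+\alpha_V^\dagger&=I_Q(U;Y,G)+I_Q(V;Z,K)+I_Q(G;K|X)\\
&\quad+\big[I_Q(X;T)-I_Q(U;T)-I_Q(V;T)\big].
\end{align*}
The bracket is non-negative by \eqref{eq:star}, which extends to arbitrary alphabets of $G,K$ by quantization. So this term is also at least $2R^*$, and $(0,R^*,R^*)$ lies in Bound \ref{bd:aux} for every $G,K$.

\subsection{Any number of auxiliary receivers}\label{se:many}

Let $R_0=0$. For $D\subseteq\{1,2\}$ write $M_D=(M_i)_{i\in D}$ and $R(D)=\sum_{i\in D}R_i$. The auxiliary receiver method attaches to a code the quantities
\[
f_T(D)=\tfrac1nI(X^n;T^n|M_D),\qquad W_D^{T,T'}=\big(i,M_D,T^{i-1},(T')_{i+1}^n\big),
\]
where $T,T'$ are memoryless receivers and $i$ is a uniform time index. It then works with the following relations.
\begin{itemize}
\item[(A1)] $X$ is a function of $W_{\{1,2\}}^{T,T'}$. Further, $W_D^{T,T'}$ is a function of $W_{D'}^{L,L'}$ whenever $D\subseteq D'$ and $T,T'$ are degraded versions of $L,L'$ respectively.
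\item[(A2)] $f_T=0$ for a constant receiver, and
\[
f_T(D)-f_{T'}(D)=I(X;T|W_D^{T,T'})-I(X;T'|W_D^{T,T'}).
\]
This covers the chain rule and the Csisz\'ar sum identity.
\item[(A3)] $R(D)+f_T(D)$ is non-decreasing and submodular in $D$. This reflects independent messages and a deterministic encoder.
\item[(A4)] $f_Y(\emptyset)-f_Y(\{1\})=R_1$ and $f_Z(\emptyset)-f_Z(\{2\})=R_2$. This is Fano's inequality in the limit.
\end{itemize}
We say that a rate pair \emph{satisfies} (A1)--(A4) if there are numbers $f_T(D)$ and random variables $X$, $W_D^{T,T'}$, not necessarily coming from a code, for which these relations hold for all receivers. Outputs are always generated from $X$ alone. No outer bound deduced from these relations can exclude such a pair.

\begin{claim}\label{cl:many}
If $(Q,U,V,X)$ satisfies \eqref{eq:star}, then every non-negative pair with $R_1\le I(U;Y|Q)$ and $R_2\le I(V;Z|Q)$ satisfies (A1)--(A4).
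\end{claim}

\begin{IEEEproof}
Put $\Sigma_\emptyset=Q$, $\Sigma_{\{1\}}=(Q,U)$, $\Sigma_{\{2\}}=(Q,V)$ and $\Sigma_{\{1,2\}}=(Q,U,V,X)$. Let $\Phi_T(D)=I(X;T|\Sigma_D)$. Condition \eqref{eq:star} says precisely that $\Phi_T$ is submodular. If $T$ is a degraded version of $L$, then $\Phi_L(D)-\Phi_T(D)=H(L|T,\Sigma_D)-H(L|T,X)$ is non-increasing in $D$.

For a submodular $\Phi$, define
\[
\kappa(D,\Phi)=\min_{C\supseteq D}\,[R(C)+\Phi(C)].
\]
We use the monotonicity argument of Topkis \cite{top78}. Suppose $D\subseteq D'$ and $\Phi'-\Phi$ is non-increasing. Let $C$ and $C'$ be minimizers for $(D,\Phi)$ and $(D',\Phi')$. With $\Psi=R+\Phi$ and $\Psi'=R+\Phi'$,
\[
\Psi'(C\cup C')-\Psi'(C')\le\Psi(C\cup C')-\Psi(C')\le\Psi(C)-\Psi(C\cap C')\le0 .
\]
So $C\cup C'$ is a minimizer for $(D',\Phi')$. Taking the two problems equal shows that there is a largest minimizer $C(D,\Phi)$. In general we get $C(D,\Phi)\subseteq C(D',\Phi')$.

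Let $\theta$ be uniform on $[0,1]$ and independent of $(Q,U,V,X)$. Define
\[
f_T(D)=\kappa(D,\Phi_T)-R(D),\qquad W_D^{T,T'}=\big(\theta,\ \Sigma_{C(D,\,\theta\Phi_T+(1-\theta)\Phi_{T'})}\big).
\]
For any finite list of receivers, $\theta$ can be quantized to finitely many values without changing these sets. The inclusion of minimizers gives (A1).

The map $\theta\mapsto\kappa(D,\theta\Phi_T+(1-\theta)\Phi_{T'})$ is continuous and piecewise affine. Its slope is $\Phi_T-\Phi_{T'}$ evaluated at the minimizer, and integrating over $[0,1]$ gives the identity in (A2). A constant receiver has $\Phi_T=0$, and hence $f_T=0$.

The function $\kappa(\cdot,\Phi_T)$ is non-decreasing by definition. If $C,C'$ are minimizers for $D,D'$, then $C\cup C'$ and $C\cap C'$ are admissible for $D\cup D'$ and $D\cap D'$. So it is also submodular, which gives (A3).

Finally, adding the element $1$ to a set $C$ never increases $R(C)+\Phi_Y(C)$. For $C=\emptyset$ this is the hypothesis $R_1\le I(U;Y|Q)$, and for $C=\{2\}$ it then follows from submodularity. Hence $\kappa(\emptyset,\Phi_Y)=\kappa(\{1\},\Phi_Y)$. The same argument applies to $Z$, and (A4) follows.
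\end{IEEEproof}

Claims \ref{cl:star} and \ref{cl:many} give the last assertion of (c). This completes the proof of Claim \ref{cl:gap}.

\begin{remark}
Claim \ref{cl:many} is applied to a particular bound by substitution.
\begin{itemize}
\item For a pair $(T,T')$, take $(W,U,V)=(W_\emptyset^{T,T'},W_{\{1\}}^{T,T'},W_{\{2\}}^{T,T'})$. By (A1) and (A2), $s(D)=f_T(D)-I(X;T|W_D^{T,T'})$ is non-negative and is the same for both members of the pair. Also $\tau_T=I(X;T)-f_T(\emptyset)\ge0$. The terms of the bound are then expressed through $I(W;T)=\tau_T+s(\emptyset)$, $I(X;T|U,W)=f_T(\{1\})-s(\{1\})$, and the analogue for $V$.
\item The $J$-bound \cite[Theorem 7]{gon22} uses the pairs $(Y,Z)$, $(Y,J)$ and $(J,Z)$. For example, the right-hand side of its sum-rate constraint involving $J$ becomes
\[
R_1+R_2+\min\{\tau_Y,\tau_Z\}+f_J(\{1\})+f_J(\{2\})-f_J(\emptyset),
\]
which is at least $R_1+R_2$ by (A3).
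\item Only Bounds \ref{bd:uvw} and \ref{bd:aux} are checked constraint by constraint in this note. For the $J$-bound and the bound of \cite{glngk}, our statement covers every constraint that is deduced from (A1)--(A4).
\end{itemize}
\end{remark}

\section{Conclusion}

Posterior sampling followed by repeated copying gives an outer bound whose new auxiliary variables need no cardinality argument, since they take values in the input alphabet or are functions of such variables. On suitable hashing channels it asymptotically determines the capacity region, while the $UVW$ bound and the auxiliary receiver relations (A1)--(A4) leave a factor tending to $4/3$ in the sum-rate. These channels have very large alphabets. We do not know whether the new constraints help on small channels, such as the binary skew-symmetric channel.

\end{document}
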